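\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,hyperref}
\newcommand{\rb}{\mathbb{R}}
\def\S{{\mathcal S}}
\def\W{{\mathcal W}}
\def\Z{{\mathcal Z}}
\def\C{{\mathcal C}}
\def\M{{\mathcal M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{{\rm vol}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}

\title{Optimal Sizes of Fixed Max-Plus Dictionaries\\ for Lipschitz Deterministic Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many atoms max-plus value iteration needs in order to reach a given precision on all deterministic Markov decision processes (MDPs) with Lipschitz rewards and non-expansive dynamics on a convex body of $\rb^d$. The dictionaries are fixed before the MDP is known, and action sets are unrestricted. Bach (2019) showed that a covering number of the state space is enough. For precisions below an inverse polynomial of the horizon and of the number of steps between projections, we determine how much smaller the best dictionary can be, up to a factor exponential in $d$ and a logarithm of the horizon. The gain is given by a volumetric modulus of smoothness of the norm. For horizon $\tau$, value functions normalized to be $1$-Lipschitz and precision $\eps$, the covering bound is $\tau^d\eps^{-d}$. In the above range, the optimal order is $\tau^{d/2}\eps^{-d}$ for the $\ell_2$-norm and $\tau^{d-1/2}\eps^{-d}$ for the $\ell_\infty$-norm, with no logarithm. The lower bound allows arbitrary atoms and any number of test functions.
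\end{abstract}

\section{Introduction}

Max-plus methods represent a value function as the maximum of a few functions, called atoms, each shifted by a constant~\cite{fm,agl}. For deterministic Markov decision processes (MDPs), Bach~\cite{bach} derived from this representation a reduced value iteration, whose error is at most the horizon times a projection error. With indicator functions or distance functions as atoms, the dictionary size is then a covering number of the state space, at a scale equal to the target precision divided by the horizon. The same paper suggests other atoms, such as Bregman divergences and ridge functions. How much can be gained by choosing them well?

Lower bounds for function approximation do not answer this question, because they ignore the accumulation of errors. It is not even clear that errors must accumulate. Each iteration applies a projection from above and then a projection from below, and suitable dictionaries might make the two errors cancel.

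We answer the question for fixed dictionaries, small precisions, and MDPs with Lipschitz rewards and non-expansive dynamics. Section~\ref{sec:mdp} describes this setting. Our results are the following.
\begin{itemize}
\item In Section~\ref{sec:lower}, we prove a lower bound on the number of atoms. It holds whatever their shape and whatever the test functions, and thus takes all cancellations into account.
\item In Section~\ref{sec:upper}, we construct dictionaries that match it for every norm, up to a factor exponential in the dimension and a logarithm of the horizon.
\item In Section~\ref{sec:lp}, we evaluate the bounds. For the $\ell_\infty$-norm, which is used in~\cite{bach} for factored state spaces, the exponent of the horizon can be lowered from $d$ to $d-1/2$ and no further. For the $\ell_2$-norm, it can be lowered to $d/2$ and no further.
\end{itemize}

\section{Lipschitz Deterministic MDPs}
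\label{sec:mdp}

Let $\|\cdot\|$ be a norm on $\rb^d$, with closed unit ball $K$ and dual norm $\|\cdot\|_\ast$. The state space $\S$ is a compact convex set containing $K$. Any convex body is of this form after translation and scaling.

For $\gamma\in[0,1)$ and $\lambda\in[0,1]$, let $\M(\gamma,\lambda)$ be the class of MDPs with discount factor $\gamma$, any set of actions, $\lambda$-Lipschitz transitions $f_a:\S\to\S$, and a bounded reward such that each $r(\cdot,a)$ is $(1-\gamma\lambda)$-Lipschitz. The Bellman operator
\[ \textstyle TV(s)=\sup_a\ r(s,a)+\gamma V(f_a(s)) \]
preserves $1$-Lipschitz functions, so its fixed point $V_\ast$ is $1$-Lipschitz. Other Lipschitz constants for the reward are obtained by scaling. The horizon is $\tau=(1-\gamma)^{-1}$.

\paragraph{Reduced value iteration.}
An atom is any function $\S\to\rb\cup\{-\infty\}$ that is bounded above and not identically $-\infty$. Given a finite set of atoms $\W$ and a set $\Z$ of atoms used as test functions, we use the operators of~\cite{agl,bach}:
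\begin{align*}
\W\alpha(s)&=\textstyle\max_{w\in\W}\alpha(w)+w(s), & \W^+V(w)&=\textstyle\inf_{s\in\S}V(s)-w(s),\\
\Z^\top V(z)&=\textstyle\sup_{s\in\S}V(s)+z(s), & \Z^{\top+}\beta(s)&=\textstyle\inf_{z\in\Z}\beta(z)-z(s).
\end{align*}
They satisfy $\W\W^+V\leqslant V\leqslant\Z^{\top+}\Z^\top V=-\Z\Z^+(-V)$. For an integer $\rho\geqslant1$, reduced value iteration computes the fixed point $V_\infty$ of $PT^\rho$, where
\begin{equation}\label{eq:P}
P=\W\W^+\Z^{\top+}\Z^\top .
\end{equation}

More generally, we call \emph{$\W$-scheme} any map $P$ from bounded functions to bounded functions of the form $\W\alpha$ that is monotone and commutes with the addition of constants. Then $PT^\rho$ is a $\gamma^\rho$-contraction in the uniform norm. The operator in Eq.~\eqref{eq:P} is a $\W$-scheme whenever $PT^\rho$ has a bounded fixed point. We say that $P$ is \emph{$\eps$-accurate} if $\sup_\S|V_\infty-V_\ast|\leqslant\eps$ for every MDP in $\M(\gamma,\lambda)$. The scheme may depend on $\S$, the norm, $\gamma$, $\lambda$, $\rho$ and $\eps$, but not on the MDP.

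\paragraph{The covering bound.}
Throughout the paper, we set
\[
\delta=(1-\gamma^\rho)\,\eps,\qquad \nu=1-(\gamma\lambda)^\rho,\qquad N_0=\frac{\vol(\S)}{\delta^d\,\vol(K)} .
\]
By Props.~1 and~2 of~\cite{bach}, whose proofs also apply to continuous state spaces, the Voronoi partition of a $(\delta/4)$-net of $\S$ gives an $\eps$-accurate scheme. For $\eps\leqslant1$, at most $12^dN_0$ atoms are needed. This is the benchmark that we compare to.

\section{Minimal Size of a Dictionary}

For a unit vector $e$ and $h>0$, define the \emph{cell}
\[
\C(e,h)=\big\{x\in\rb^d:\ \|e+x\|^2+\|e-x\|^2\leqslant2+h\big\}.
\]
It consists of the displacements from $e$ along which the squared norm is nearly affine, and is an analogue for functions of a Macbeath region~\cite{macbeath}. The possible gain over the covering bound will be $\Gamma(\nu)$, where
\[
\Gamma(h)=\inf_{\|e\|=1}\frac{\vol\,\C(e,h)}{h^d\,\vol(K)} .
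\]
Cells are convex and symmetric. Convexity and the triangle inequality give the following facts.
\begin{itemize}
\item[(C1)] $\C(e,th)\subset t\,\C(e,h)$ for $t\geqslant1$, and $te\in\C(e,h)$ if $2t^2\leqslant h$.
\item[(C2)] For $h\leqslant1$, $\frac h6K\subset\C(e,h)\subset2K$. In particular $\Gamma(h)\geqslant6^{-d}$.
\item[(C3)] Let $X=\|e+x\|-1$ and $Y=\|e-x\|-1$. Then $X+Y\geqslant0$, and $x\in\C(e,h)$ if and only if $2(X+Y)+X^2+Y^2\leqslant h$.
\end{itemize}

\subsection{Lower bound for arbitrary dictionaries}
\label{sec:lower}

Our main result is the following (see proof in App.~\ref{app:lower}).

\begin{proposition}\label{prop:lower}
There is an absolute constant $c>0$ such that, if $0<\eps\leqslant c\,\tau^{-1}(\tau+\rho)^{-3/d}$, every $\eps$-accurate $\W$-scheme satisfies
\[ |\W|\geqslant c^d\,N_0/\Gamma(\nu). \]
In particular, this holds for Eq.~\eqref{eq:P} with any set $\Z$, finite or not.
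\end{proposition}

To interpret the condition on $\eps$, take $\lambda=1$ and rescale the rewards to be $1$-Lipschitz. The error becomes $\tau\eps$, and we require it to be at most $c(\tau+\rho)^{-3/d}$.

\paragraph{Outline of the proof.}
We play two families of MDPs against each other. In the first one, $V_\ast$ is affine on a small ball, and all moves within this ball are optimal. Any overestimate made there by $P$ can be collected again at every iteration. An accurate scheme can therefore overshoot an affine function by at most $\delta$, which leaves no room for upward errors to compensate for large downward ones.

In the second family, $V_\ast$ has conical peaks at random positions, and the dynamics send each peak to the next one along a cycle. Since little can be gained at any step, little can be lost on average. So at each peak some atom must fit tightly, and this determines the position of the peak up to a scaled cell. A comparison of volumes gives the bound.

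\subsection{Matching dictionaries}
\label{sec:upper}

We use squared distances to small balls:
\begin{equation}\label{eq:atoms}
w_o(s)=-\frac1R\Big(\|s-o\|-\frac R2\Big)_+^2,\qquad R=\frac{\delta}{6\nu},\qquad o\in\rb^d .
\end{equation}
Squared distances to sets were already used as atoms in~\cite{bb}. What matters here is the position of the centers $o$: they have to meet all translates of all cells, suitably scaled (see proof in App.~\ref{app:upper}).

\begin{proposition}\label{prop:upper}
There is an absolute constant $C$ such that, for $0<\eps\leqslant1$, some set $\W=\Z$ of atoms of the form~\eqref{eq:atoms} makes Eq.~\eqref{eq:P} $\eps$-accurate, with
\[ |\W|\leqslant C^d\log(2/\nu)\,N_0/\Gamma(\nu). \]
For the $\ell_2$-norm and the $\ell_\infty$-norm, the factor $\log(2/\nu)$ can be removed.
\end{proposition}

Since $\nu\geqslant1/\tau$, the logarithm is at most $\log(2\tau)$.

\section{Application to $\ell_p$-norms}
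\label{sec:lp}

We write $\approx$ for equality up to a factor between $C^{-d}$ and $C^d$, with $C$ an absolute constant. As dictionary sizes scale like $\eps^{-d}$, such a factor amounts to changing $\eps$ by an absolute constant. The next proposition is proved in App.~\ref{app:vol}.

\begin{proposition}\label{prop:vol}
Let $0<h\leqslant1$. For the $\ell_p$-norm with $1\leqslant p\leqslant2$, $\Gamma(h)\approx h^{1/2+(d-1)/p-d}$. For the $\ell_\infty$-norm, $\Gamma(h)\approx h^{-1/2}$.
\end{proposition}

\paragraph{Non-expansive dynamics.}
Take $\lambda=1$ and $\S=K$, and let $\tau_\rho=(1-\gamma^\rho)^{-1}$, which is of order $1+\tau/\rho$. For $\eps$ as in Prop.~\ref{prop:lower}, we obtain the following sizes, in the sense of $\approx$.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Norm & Covering bound~\cite{bach} & Smallest accurate dictionary\\
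\hline
$\ell_\infty$ & $\tau_\rho^{d}\,\eps^{-d}$ & $\tau_\rho^{d-1/2}\,\eps^{-d}$\\
$\ell_2$ & $\tau_\rho^{d}\,\eps^{-d}$ & $\tau_\rho^{d/2}\,\eps^{-d}$\\
$\ell_p$, $1\leqslant p<2$ & $\tau_\rho^{d}\,\eps^{-d}$ & $\tau_\rho^{1/2+(d-1)/p}\,\eps^{-d}$, up to $\log(2\tau_\rho)$\\
\hline
\end{tabular}
\end{center}

The exponents differ although all norms on $\rb^d$ are equivalent, because changing the norm changes the set of non-expansive maps. Translations followed by the Euclidean projection on $\S$ are non-expansive for $\ell_2$, and thus benefit from the smaller exponent.

\paragraph{Contractive dynamics.}
For a fixed $\lambda<1$, we have $\nu\geqslant1-\lambda$, so $\Gamma(\nu)\leqslant(2/(1-\lambda))^d$ by (C2). In the range of Prop.~\ref{prop:lower}, the partitions of~\cite{bach} then have the optimal dependence on $\eps$, $\tau$ and $\rho$, for every norm.

\paragraph{Related work.}
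The error bounds of~\cite{agl,bach} add up one projection error of the value function per iteration. The method was extended to continuous states in~\cite{bb} and to sampled transitions in~\cite{lk}. The closest lower bound that we know is due to Gaubert, McEneaney and Qu~\cite{gmq}. It concerns the approximation of a single function by quadratics with a common Hessian, and does not involve the horizon. For state aggregation, examples in which the error is amplified by the horizon go back to~\cite{tvr}.

Oracle lower bounds were obtained in~\cite{ct} for MDPs with transition densities, and in~\cite{belo} for $\ell_\infty$-non-expansive MDPs. They apply to adaptive algorithms but count queries instead of atoms, and the bounds of~\cite{belo} match only up to constants in the exponent.

For Prop.~\ref{prop:upper}, we regularize $V_\ast$ by sup- and inf-convolutions. This is the classical mechanism behind square-root error estimates for monotone schemes~\cite{cl}. Our addition there is the choice of centers for a general norm.

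\section{Conclusion}

For Lipschitz deterministic MDPs and small precisions, we have determined the size of the best fixed max-plus dictionary, up to a factor exponential in the dimension and at most one logarithm. Several questions remain. We do not know whether the logarithm is needed for some norms, or what happens at coarser precisions. Our first family of MDPs has infinitely many actions, and we prove no lower bound when the number of actions is fixed. Finally, Prop.~\ref{prop:lower} does not apply to dictionaries adapted to the MDP, such as those built by matching pursuit~\cite{bach}. It gives the size that these have to beat in order to improve on every fixed dictionary.

\begin{thebibliography}{99}
\bibitem{agl} M.~Akian, S.~Gaubert, and A.~Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. \emph{SIAM J. Control Optim.}, 47(2):817--848, 2008.
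\bibitem{bach} F.~Bach. Max-plus matching pursuit for deterministic Markov decision processes. arXiv:1906.08524, 2019.
\bibitem{belo} D.~Belomestny. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076, 2026.
\bibitem{bb} E.~Berthier and F.~Bach. Max-plus linear approximations for deterministic continuous-state Markov decision processes. \emph{IEEE Control Systems Letters}, 4(3):767--772, 2020.
\bibitem{ct} C.-S.~Chow and J.~N.~Tsitsiklis. The complexity of dynamic programming. \emph{J. Complexity}, 5(4):466--488, 1989.
\bibitem{cl} M.~G.~Crandall and P.-L.~Lions. Two approximations of solutions of Hamilton--Jacobi equations. \emph{Math. Comp.}, 43:1--19, 1984.
\bibitem{fm} W.~H.~Fleming and W.~M.~McEneaney. A max-plus-based algorithm for a Hamilton--Jacobi--Bellman equation of nonlinear filtering. \emph{SIAM J. Control Optim.}, 38(3):683--710, 2000.
\bibitem{gmq} S.~Gaubert, W.~McEneaney, and Z.~Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. In \emph{Proc. CDC-ECC}, 2011. arXiv:1109.5241.
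\bibitem{hw} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2:127--151, 1987.
\bibitem{kn} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{lk} Y.~Liu and M.~A.~S.~Kolarijani. Fitted Q-iteration via max-plus-linear approximation. arXiv:2409.08422, 2024.
\bibitem{macbeath} A.~M.~Macbeath. A theorem on non-homogeneous lattices. \emph{Ann. of Math.}, 56:269--293, 1952.
\bibitem{tvr} J.~N.~Tsitsiklis and B.~Van~Roy. Feature-based methods for large scale dynamic programming. \emph{Machine Learning}, 22:59--94, 1996.
\end{thebibliography}

\appendix

\section{Proof of Prop.~\ref{prop:lower} (lower bound)}
\label{app:lower}

Fix an $\eps$-accurate $\W$-scheme $P$ and a unit vector $e$. Set
\[
H=100\tau\eps,\quad \sigma=1-\gamma\lambda,\quad k=\lceil\nu^{-1/2}\rceil+1,\quad L=k^2,\quad M=\rho L,\quad \xi=\frac1{16k}.
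\]
Then $1/\nu\leqslant L\leqslant9/\nu$. Since $1/\nu\leqslant(1-\gamma^\rho)^{-1}\leqslant1+\tau/\rho$, we have $4\leqslant M\leqslant9(\tau+\rho)$. We take $c$ small enough that $H\leqslant1/4$.

\subsection{The cycle MDP}

Let $\chi(x)=\min\{\|x\|,H\}$. Given $p,q\in\S$ with $q+HK\subset\S$, a real number $\kappa$ and a unit vector $v$, the action $[p,q,\kappa,v]$ has
\[
\text{transition } s\mapsto q+\lambda\chi(s-p)\,v\qquad\text{and reward } s\mapsto\kappa-\sigma\chi(s-p).
\]
These maps have the Lipschitz constants required in $\M(\gamma,\lambda)$.

A \emph{configuration} is a family $(y_i)_{i\in\mathbb Z/M\mathbb Z}$ of points of $\frac12\S$. It is \emph{separated} if their mutual distances are at least $3H$. Note that $y_i+2HK\subset\S$. For a separated configuration, let
\[ \textstyle B_i=y_i+20\eps K,\qquad G(s)=-\min_i\chi(s-y_i). \]
On $y_i+2HK$ we have $G=-\chi(\cdot-y_i)$.

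The \emph{cycle MDP} has the $M$ actions $[y_i,y_{i+1},0,e]$, and we denote by $T$ its Bellman operator. Its $i$-th action satisfies
\begin{equation}\label{eq:G}
r(s,i)+\gamma G(f_i(s))=-(\sigma+\gamma\lambda)\chi(s-y_i)=-\chi(s-y_i).
\end{equation}
Hence its optimal value function is $G$.

\subsection{Accurate schemes cannot overshoot}

\begin{lemma}\label{lem:over}
Consider a separated configuration, an index $i$, $\theta\in[0,1/4]$, $\kappa\geqslant-\eps$, and a bounded function $F\leqslant G+\eps$. If $F+\theta\|\cdot-y_i\|\leqslant\kappa$ on $B_i$, then $PF+\theta\|\cdot-y_i\|\leqslant\kappa+\delta$ on $B_i$.
\end{lemma}

\begin{proof}
Write $y=y_i$ and $B=B_i$. Let $\pi$ be a linear form with $\|\pi\|_\ast\leqslant\theta$, and let $A(s)=\pi(s-y)$. Then $F\leqslant A+\kappa$ and $|A|\leqslant5\eps$ on $B$. It is enough to show that $PF\leqslant A+\kappa+\delta$ on $B$, and then to minimize over $\pi$.

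Let $v$ be a unit vector with $\pi(v)=-\|\pi\|_\ast$. Consider the MDP with the following actions:
\begin{itemize}
\item the \emph{moves} $[p,q,A(p)-\gamma A(q),v]$, for $p,q\in B$;
\item the \emph{loops} $[y_j,y_j,(1-\gamma)H/2,v]$, for $j\neq i$.
\end{itemize}
Let $T'$ be its Bellman operator and $V'_\ast$ its optimal value function.

\emph{Step 1: lower bounds on $V'_\ast$.} Repeating forever the move with $q=p$, from a state $s$, yields $A(p)-\chi(s-p)$. Repeating the loop at $y_j$ yields $H/2-\chi(s-y_j)$. For $s\in B$, the choice $p=s$ gives $V'_\ast(s)\geqslant A(s)$. For $s\notin B$, we take for $p$ the point where the segment $[y,s]$ leaves $B$, which gives $V'_\ast(s)\geqslant15\eps-\|s-y\|$. Now $G(s)$ is the maximum of $-\|s-y\|$ and of the numbers $-\chi(s-y_j)$, $j\neq i$. As $H/2\geqslant15\eps$, we get
\begin{equation}\label{eq:margin}
V'_\ast\geqslant G+15\eps\quad\text{outside }B .
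\end{equation}

\emph{Step 2: $V'_\ast=A$ on $B$.} Define $G'=\min\{A,G+H/2\}$ on $y+2HK$ and $G'=G+H/2$ elsewhere. We show that $T'G'\leqslant G'$. This implies $V'_\ast\leqslant G'$, and so $V'_\ast\leqslant A$ on $B$.

Fix a state $s$ and an action, and let $Q$ be the reward plus $\gamma$ times the value of $G'$ at the next state. For the loop at $y_j$, the bound $G'\leqslant G+H/2$ gives $Q\leqslant H/2-\chi(s-y_j)$. For a move, let $u=\chi(s-p)$. The next state lies in $y+2HK$, at distance at least $\lambda u-20\eps$ from $y$. Moreover $u\geqslant\chi(s-y)-20\eps$. Therefore
\[
Q\leqslant10\eps-\sigma u+\gamma\big(\tfrac H2-\lambda u+20\eps\big)
\leqslant\gamma\tfrac H2+50\eps-\chi(s-y)=\tfrac H2-\chi(s-y).
\]
In both cases $Q\leqslant G(s)+H/2$.

It remains to consider the states $s\in y+2HK$ with $A(s)<H/2-\chi(s-y)$. For these, $A(s)\geqslant-\|s-y\|/4\geqslant-H/2$. This forces $\chi(s-y)<H$, and then $\|s-y\|<2H/3$. For a loop, we have $Q\leqslant-H/2\leqslant A(s)$. For a move, we have $u=\|s-p\|$ because $20\eps\leqslant H/5$. Using $G'\leqslant A$ at the next state,
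\[
Q\leqslant A(p)-(\sigma+\gamma\lambda\|\pi\|_\ast)\,u\leqslant A(p)-\|\pi\|_\ast\|s-p\|\leqslant A(s).
\]

\emph{Step 3: comparison.} Let $V'$ be the fixed point of $P(T')^\rho$, let $U'=(T')^\rho V'$, and let $\eta=\sup_B(V'-A)$. By accuracy, $V'$ and $U'$ are within $\eps$ of $V'_\ast$, and so $|\eta|\leqslant\eps$. From any $p\in B$, we can reach any $q\in B$ in $\rho$ moves, with discounted reward $A(p)-\gamma^\rho A(q)$. Hence, on $B$,
\[ U'-\gamma^\rho\eta\geqslant A\geqslant F-\kappa . \]
Outside $B$, Eq.~\eqref{eq:margin} gives $U'-\gamma^\rho\eta\geqslant G+13\eps\geqslant F-\kappa$. Thus $F-\kappa\leqslant U'-\gamma^\rho\eta$ on all of $\S$. Applying $P$ and using $PU'=V'$, we get $PF-\kappa\leqslant V'-\gamma^\rho\eta$. On $B$, the right-hand side is at most $A+(1-\gamma^\rho)\eta\leqslant A+\delta$.
\end{proof}

\subsection{Contact points along the cycle}

Let $V$ be the fixed point of $PT^\rho$ for the cycle MDP, so that $|V-G|\leqslant\eps$. For $t\in\mathbb Z/L\mathbb Z$, write $\bar y_t=y_{\rho t}$.

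\begin{lemma}\label{lem:contact}
For every separated configuration, there exist $\theta\in\{\frac1{16}+j\xi:1\leqslant j\leqslant k\}$ and numbers $u_t,D_t\geqslant0$ such that, with $x_t=\bar y_t+u_te$:
\begin{itemize}
\item[(a)] $u_t\leqslant\min\{4\eps,24L\delta\}$ and $V(x_t)\geqslant-3\eps$;
\item[(b)] if $\|s-\bar y_t\|\leqslant20\eps$ and $X=\|s-\bar y_t\|-u_t$, then $V(s)-V(x_t)+\theta X+\xi|X|\leqslant D_t$;
\item[(c)] $\sum_tD_t\leqslant7L\delta$ and $\sum_t|u_t-u_{t-1}|\leqslant144kL\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\theta\in[0,1/4]$, define
\[
\ell_t(\theta)=\sup_{0\leqslant u\leqslant20\eps}V(\bar y_t+ue)+\theta u,\qquad
m_t(\theta)=\sup_{\|x\|\leqslant20\eps}V(\bar y_t+x)+\theta\|x\| .
\]
These functions are convex and non-decreasing, and $-\eps\leqslant\ell_t\leqslant m_t$.

\emph{Step 1: transfer from one peak to the next.} Each $T^jV$ is within $\eps$ of $G$. By Eq.~\eqref{eq:G} and $H\geqslant100\eps$, when $T$ is applied to such a function, the best action on $B_i$ is the $i$-th one. By induction, for $\|x\|\leqslant20\eps$,
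\[
T^\rho V(\bar y_t+x)=-\nu\|x\|+\gamma^\rho V\big(\bar y_{t+1}+\lambda^\rho\|x\|e\big).
\]
For $\theta,\theta'\in[0,1/4]$, this gives
\[
T^\rho V(\bar y_t+x)+\theta\|x\|\leqslant\gamma^\rho\ell_{t+1}(\theta')+\big(\theta-\theta'-\nu(1-\theta')\big)\|x\| .
\]
The last term is non-positive if $\theta-\theta'\leqslant\nu/2$. We apply Lemma~\ref{lem:over} to $F=T^\rho V$, for which $PF=V$, with $\kappa=\gamma^\rho\ell_{t+1}(\theta')$. Since $-\eps\leqslant\kappa\leqslant\ell_{t+1}(\theta')+\delta$, we obtain
\begin{equation}\label{eq:transfer}
m_t(\theta)\leqslant\ell_{t+1}(\theta')+2\delta\qquad\text{whenever }\theta-\theta'\leqslant\nu/2 .
\end{equation}
Going once around the cycle, and lowering the slope by $1/(4L)\leqslant\nu/4$ at each step, we get
\begin{equation}\label{eq:osc}
m_t(1/4)\leqslant\ell_t(0)+2L\delta .
\end{equation}

\emph{Step 2: choice of $\theta$.} Let $\Delta_t(\theta)=m_t(\theta+\xi)+m_t(\theta-\xi)-2m_t(\theta)$. The sum of $\Delta_t$ over the $k$ candidate slopes telescopes. By monotonicity, convexity and Eq.~\eqref{eq:osc}, it is at most
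\[
m_t(\tfrac18+\xi)-m_t(\tfrac18)\leqslant8\xi\big(m_t(\tfrac14)-m_t(\tfrac18)\big)\leqslant16\xi L\delta=k\delta .
\]
So one candidate $\theta\in[\frac1{16},\frac18]$ satisfies $\sum_t\Delta_t(\theta)\leqslant L\delta$. We fix it.

\emph{Step 3: choice of $u_t$.} Take $u_t\in[0,20\eps]$ such that the affine function $a_t(\theta')=V(x_t)+\theta'u_t$ satisfies $a_t(\theta)\geqslant\ell_t(\theta)-\delta$. Note that $a_t\leqslant m_t$ on $[0,1/4]$.

We have $a_t(\theta)\geqslant-2\eps$ and $V(x_t)\leqslant\eps-u_t$. Hence $u_t\leqslant4\eps$ and $V(x_t)\geqslant-3\eps$. By Eq.~\eqref{eq:osc}, $u_t/8\leqslant a_t(1/4)-a_t(\theta)\leqslant(2L+1)\delta$. This proves (a).

Define
\[
D_t=\sum_\pm(m_t-a_t)(\theta\pm\xi),\qquad E_t=\sum_\pm(m_t+2\delta-a_{t-1})(\theta\pm\xi).
\]
All four terms are non-negative, using Eq.~\eqref{eq:transfer} for those of $E_t$. In particular $m_t\leqslant a_t+D_t$ at both slopes $\theta\pm\xi$, which is (b).

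Summing Eq.~\eqref{eq:transfer} around the cycle gives $\sum_t(m_t-a_t)(\theta)\leqslant3L\delta$. Since $D_t=\Delta_t(\theta)+2(m_t-a_t)(\theta)$, we get $\sum_tD_t\leqslant7L\delta$. Then $\sum_tE_t=\sum_tD_t+4L\delta\leqslant11L\delta$. Finally,
\[
2\xi|u_t-u_{t-1}|=\big|(a_t-a_{t-1})(\theta+\xi)-(a_t-a_{t-1})(\theta-\xi)\big|\leqslant D_t+E_t,
\]
and summing over $t$ completes the proof of (c).
\end{proof}

\subsection{Counting configurations}

By (C2), there is nothing to prove if $|\W|>N_0$. We thus assume $|\W|\leqslant N_0$.

\paragraph{Generic configurations.}
We first exclude atoms that serve two peaks at once. For $w\in\W$, let $\Omega_w=\{s\in\S:w(s)\geqslant\sup w-4\eps\}$, and fix a point $b_w\in\Omega_w$. Call $w$ \emph{localized} if $\Omega_w$ can be covered by $M$ closed balls of radius $8\eps$. A configuration is \emph{generic} if it is separated and there are no localized atom $w$ and indices $i\neq j$ with
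\[ \|y_i-b_w\|\leqslant8\eps\quad\text{and}\quad{\rm dist}(y_j,\Omega_w)\leqslant8\eps . \]

Draw the $y_i$ independently and uniformly in $\frac12\S$. With $\mu=\vol(K)/\vol(\S)\leqslant1$, a ball of radius $u$ has probability at most $(2u)^d\mu$. We have $|\W|\mu\leqslant\delta^{-d}\leqslant(\tau/\eps)^d$. So the probability of not being generic is at most
\[
M^2(6H)^d+|\W|\,M^2\,(16\eps)^d\mu\cdot M(32\eps)^d\mu\ \leqslant\ 2M^3(600\tau\eps)^d\ \leqslant\ 2\cdot9^3(600c)^d .
\]
This is at most $1/2$ for a small enough absolute constant $c$.

For a generic configuration, apply Lemma~\ref{lem:contact}, write $V=\W\alpha$, and choose atoms $w_t$ with $V(x_t)=\alpha(w_t)+w_t(x_t)$. We claim that
\begin{equation}\label{eq:anchor}
\|b_{w_t}-\bar y_t\|\leqslant8\eps .
\end{equation}
Indeed, $\alpha(w_t)+w_t\leqslant V\leqslant\eps$ and $V(x_t)\geqslant-3\eps$, so $x_t\in\Omega_{w_t}$. On $\Omega_{w_t}$ we have $V\geqslant-7\eps$, and thus $G\geqslant-8\eps$. Hence $\Omega_{w_t}\subset\bigcup_i(y_i+8\eps K)$. So $w_t$ is localized, and $b_{w_t}$ is within $8\eps$ of some $y_i$. Since ${\rm dist}(\bar y_t,\Omega_{w_t})\leqslant4\eps$, genericity forces $i=\rho t$.

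\paragraph{Labels.}
To each generic configuration we attach one label, made of $\theta$ and, for each $t$, of
\[ w_t,\qquad I_t=\lfloor u_t/(k\delta)\rfloor,\qquad J_t=\lfloor D_t/\delta\rfloor+1 . \]
By Lemma~\ref{lem:contact}, we have $0\leqslant I_t\leqslant24k$, $\sum_t|I_t-I_{t-1}|\leqslant145L$ and $\sum_tJ_t\leqslant8L$. For an integer $j$, the number of vectors of $\mathbb Z^L$ with $\ell_1$-norm at most $jL$ is at most $2^L\binom{(j+1)L}{L}\leqslant(6j+6)^L$. There are also at most $k(24k+1)\leqslant25^L$ choices for $(\theta,I_0)$. So there are at most $(C_1|\W|)^L$ labels, with $C_1$ an absolute constant.

\paragraph{Two configurations with the same label.}
We now exchange the contact points of two configurations, as in the fooling set method of communication complexity~\cite{kn}. Fix $t$, drop this index, and mark the second configuration with primes. By Eq.~\eqref{eq:anchor}, $\|\bar y-\bar y'\|\leqslant16\eps$. So $x'$ is within $20\eps$ of $\bar y$, and $x$ is within $20\eps$ of $\bar y'$. Let $\zeta=x'-x$ and
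\[
X=\|x'-\bar y\|-u=\|ue+\zeta\|-u,\qquad Y=\|x-\bar y'\|-u'=\|u'e-\zeta\|-u' .
\]
Since the atom $w$ is active at $x$ for $V$ and at $x'$ for $V'$, we have
\[ V(x')-V(x)\geqslant w(x')-w(x),\qquad V'(x)-V'(x')\geqslant w(x)-w(x'), \]
where all terms are finite. When we add the two instances of Lemma~\ref{lem:contact}(b), the atom therefore disappears:
\begin{equation}\label{eq:swap}
\theta(X+Y)+\xi(|X|+|Y|)\leqslant2J\delta .
\end{equation}

Let $\bar R=24L\delta\geqslant\max\{u,u'\}$, $\bar X=\|\bar Re+\zeta\|-\bar R$ and $\bar Y=\|\bar Re-\zeta\|-\bar R$. By the triangle inequality, $\bar X\leqslant X$, $\bar Y\leqslant Y$ and $\bar X+\bar Y\geqslant0$. Both terms on the left of Eq.~\eqref{eq:swap} are thus non-negative, and we get
\[
0\leqslant\bar X+\bar Y\leqslant32J\delta,\qquad\max\{|\bar X|,|\bar Y|\}=\max\{\bar X,\bar Y\}\leqslant32kJ\delta .
\]
It follows that
\[
2\,\frac{\bar X+\bar Y}{\bar R}+\frac{\bar X^2+\bar Y^2}{\bar R^2}\leqslant\frac{8J}{3L}+\frac{32J^2}{9L}\leqslant7J^2\nu .
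\]
By (C3) and (C1), $\zeta\in7J^2\bar R\,\C(e,\nu)$. Moreover $|u-u'|\leqslant k\delta=\bar R/(24k)$, so $(u-u')e\in\bar R\,\C(e,\nu)$ by (C1). Since $\bar y'-\bar y=\zeta+(u-u')e$, we conclude that
\begin{equation}\label{eq:cell}
\bar y'_t-\bar y_t\in8J_t^2\bar R\,\C(e,\nu)\qquad\text{for all }t .
\end{equation}

\paragraph{Comparison of volumes.}
By the arithmetic-geometric mean inequality, $\prod_tJ_t\leqslant8^L$. So by Eq.~\eqref{eq:cell}, the configurations with a given label are contained in a product of convex sets of probability at most
\[ \big[(1024\bar R)^d\,\vol\,\C(e,\nu)/\vol(\S)\big]^L . \]
These products cover the generic configurations, which have probability at least $1/2$. With $\bar R\leqslant216\,\delta/\nu$, we obtain, for an absolute constant $C_2$,
\[
\frac12\leqslant\Big[C_1|\W|\,\Big(\frac{C_2\delta}{\nu}\Big)^d\,\frac{\vol\,\C(e,\nu)}{\vol(\S)}\Big]^L .
\]
Taking the $L$-th root and the infimum over $e$ gives $|\W|\geqslant(2C_1C_2^d)^{-1}N_0/\Gamma(\nu)$. This proves Prop.~\ref{prop:lower}.

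\section{Proof of Prop.~\ref{prop:upper} (matching dictionaries)}
\label{app:upper}

Viewing sequences of $\rho$ actions as single actions, $T^\rho$ is the Bellman operator of an MDP in $\M(\gamma^\rho,\lambda^\rho)$. We may thus assume $\rho=1$, so that $\nu=1-\gamma\lambda$ and $\delta=(1-\gamma)\eps$. Note that $R\leqslant1/6$. We use a finite set of centers $\mathcal O$ such that
\begin{equation}\label{eq:hit}
\mathcal O\text{ meets }s+\tfrac R8\,\C(e,\nu)\quad\text{for all }s\in\S\text{ and all unit vectors }e .
\end{equation}

\subsection{Accuracy}

Let $\phi(u)=(u-R)_+^2/(2R)$ and $\Phi=\phi(\|\cdot\|)$. Then $\Phi$ is convex and $w_o(s)=-\frac12\Phi(2(s-o))$. Define
\[
V_1(s)=\max_{y\in\S}V_\ast(y)-\Phi(s-y)\geqslant V_\ast(s),\qquad
V_2(s)=\min_{y\in\S}V_\ast(y)+\Phi(s-y)\leqslant V_\ast(s).
\]

\paragraph{Bellman residuals.}
Fix $s$, let $y$ attain the maximum in $V_1(s)$, and let $u=\|s-y\|$. We have $\gamma\phi(\lambda u)\leqslant(1-\nu)\phi(u)$ by convexity. So for every action $a$,
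\[
r(s,a)+\gamma V_1(f_a(s))\geqslant r(y,a)+\gamma V_\ast(f_a(y))-\nu u-(1-\nu)\phi(u).
\]
Taking the supremum over $a$ gives $TV_1(s)\geqslant V_1(s)-\nu(u-\phi(u))$. Since $u-\phi(u)\leqslant3R/2$, we get $TV_1\geqslant V_1-\frac32\nu R$. The same computation with reversed inequalities gives $TV_2\leqslant V_2+\frac32\nu R$.

\paragraph{Projection errors.}
Keep $s$, $y$ and $u$, and write $s-y=ue$ with $\|e\|=1$. As $V_\ast$ is $1$-Lipschitz, $\phi(u)\leqslant u$, and so $u\leqslant4R$. By Eq.~\eqref{eq:hit}, there is a center $o=(s+y+x)/2$ with $x\in\frac R4\C(e,\nu)$. By convexity, for all $s'\in\S$,
\[
w_o(s')+V_\ast(y)-\tfrac12\Phi(2(o-y))\leqslant V_\ast(y)-\Phi(s'-y)\leqslant V_1(s').
\]
The left-hand side is thus at most $\W\W^+V_1(s')$. Taking $s'=s$, we obtain
\[
V_1(s)-\W\W^+V_1(s)\leqslant\tfrac12\big[\Phi(ue+x)+\Phi(ue-x)-2\Phi(ue)\big].
\]
If $u\leqslant R/2$, the bracket vanishes, because $\|x\|\leqslant R/2$ by (C2). Otherwise $x/u\in\C(e,\nu)$. Let $X=\|ue+x\|-u$ and $Y=\|ue-x\|-u$. We have $\phi'(u)\leqslant u/R$, and $\phi'$ is $(1/R)$-Lipschitz. By (C3), the bracket is therefore at most
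\[
\frac{2u(X+Y)+X^2+Y^2}{2R}\leqslant\frac{u^2\nu}{2R}\leqslant8\nu R .
\]
Hence $\W\W^+V_1\geqslant V_1-4\nu R$. This argument only used that $V_\ast$ is $1$-Lipschitz. Applied to $-V_\ast$, it gives $\Z^{\top+}\Z^\top V_2\leqslant V_2+4\nu R$.

\paragraph{Error of the fixed point.}
Since $\frac{11}2\nu R\leqslant\delta$, we have
\[
PTV_1\geqslant\W\W^+TV_1\geqslant V_1-\delta,\qquad PTV_2\leqslant\Z^{\top+}\Z^\top TV_2\leqslant V_2+\delta .
\]
Iterating these inequalities gives $V_\ast-\eps\leqslant V_1-\eps\leqslant V_\infty\leqslant V_2+\eps\leqslant V_\ast+\eps$.

\subsection{Number of centers}

Let $\omega=\inf_e\vol\,\C(e,\nu)$, so that $\vol(\S)/(R^d\omega)=6^dN_0/\Gamma(\nu)$. For a symmetric convex body $D\subset K$, the usual packing argument covers $\S$ by at most $3^d\vol(\S)/\vol(D)$ translates of $D$. Their centers meet $s+D$ for every $s\in\S$.

\paragraph{The $\ell_2$-norm.}
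Here $\C(e,\nu)=\sqrt{\nu/2}\,K$ does not depend on $e$, and we take $D=\frac R8\C(e,\nu)$.

\paragraph{The $\ell_\infty$-norm.}
Given a unit vector $e$, let $\bar e\in\{-1,1\}^d$ be a vector of signs of $e$. Then $\|2e-\bar e\|\leqslant1$ and $e\pm x/2=\frac12(\bar e\pm x)+\frac12(2e-\bar e)$. By convexity of the squared norm,
\begin{equation}\label{eq:vertex}
\tfrac12\C(\bar e,h)\subset\C(e,h).
\end{equation}
It thus suffices to take the union of the $2^d$ sets of centers obtained with $D=\frac R{16}\C(\bar e,\nu)$.

\paragraph{General norms.}
We use random points, as in the construction of $\eps$-nets~\cite{hw}. Cover $\S$ by at most $3^d\vol(\S)/(R^d\vol(K))$ balls of radius $R$, and rescale one of them to $K$. We then have to meet $s+\frac18\C(e,\nu)$ for all $s\in K$ and all unit vectors $e$.

Take $(\nu/200)$-nets of $K$ and of the unit sphere, each with at most $(600/\nu)^d$ points. If $s'$ and $e'$ are the points of these nets closest to $s$ and $e$, then
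\[ s'+\tfrac18\C(e',\nu/2)\subset s+\tfrac18\C(e,\nu). \]
Indeed, each of the two norms in the definition of a cell changes by at most $9\nu/200$, and $\sqrt{2+\nu/2}+9\sqrt2\,\nu/200\leqslant\sqrt{2+\nu}$.

By (C1) and (C2), each set $s'+\frac18\C(e',\nu/2)$ lies in $2K$ and occupies a fraction at least $p_0=32^{-d}\omega/\vol(K)$ of its volume. By a union bound, $\lceil p_0^{-1}(1+2d\log(600/\nu))\rceil$ independent uniform points of $2K$ meet all these sets with positive probability. Multiplying by the number of balls gives the stated size.

\section{Proof of Prop.~\ref{prop:vol} (volumes of cells)}
\label{app:vol}

\paragraph{The $\ell_p$-norm, $1\leqslant p\leqslant2$.}
Given a unit vector $e$, let $\pi$ be a linear form with $\pi(e)=\|\pi\|_\ast=1$. Let $\omega_e$ be the volume of the cylinder $(K\cap\ker\pi)+[0,1]e$. The ball $K$ contains the double cone with base $K\cap\ker\pi$ and apexes $\pm e$. By Brunn's theorem, this base is a largest section of $K$ parallel to $\ker\pi$. Hence $\frac2d\omega_e\leqslant\vol(K)\leqslant2\omega_e$.

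For real numbers $a,b$, we have $|a+b|^p+|a-b|^p\leqslant2(a^2+b^2)^{p/2}\leqslant2|a|^p+2|b|^p$. So $\|e+x\|^p+\|e-x\|^p\leqslant2+2\|x\|^p$. For $x\in\ker\pi$, both norms on the left are at least $1$. If moreover $\|x\|^p\leqslant h/12$, they are then at most $1+h/6$, and $x\in\C(e,h)$. The cell also contains $\pm\sqrt{h/2}\,e$. By convexity,
\[ \vol\,\C(e,h)\geqslant\tfrac2d\sqrt{h/2}\,(h/12)^{(d-1)/p}\,\omega_e . \]

Conversely, let $e$ be the first basis vector, $\pi$ the first coordinate, and $x=(x_1,\tilde x)\in\C(e,h)$. Then $(1+x_1)^2+(1-x_1)^2\leqslant2+h$, so $x_1^2\leqslant h/2$. Moreover,
\[ 2+2\|\tilde x\|^p\leqslant\|e+x\|^p+\|e-x\|^p\leqslant2(1+h/2)^{p/2}\leqslant2+h . \]
Hence $\vol\,\C(e,h)\leqslant2\sqrt{h/2}\,(h/2)^{(d-1)/p}\,\omega_e$. The two estimates give the claim.

\paragraph{The $\ell_\infty$-norm.}
By Eq.~\eqref{eq:vertex} and symmetry, it suffices to estimate the cell at $e=(1,\dots,1)$. In the notation of (C3), $X\geqslant\max_ix_i$ and $Y\geqslant-\min_ix_i$, with equalities if $\|x\|\leqslant1$. Every point of the cell therefore satisfies $|x_i-x_1|\leqslant h/2$ for all $i$, and also $x_1^2\leqslant h/2$ as above. Conversely, if $|x_1|\leqslant\sqrt h/4$ and $|x_i-x_1|\leqslant h/8$ for all $i$, then $2(X+Y)+X^2+Y^2\leqslant h/2+9h/32\leqslant h$. Thus
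\[ \tfrac12\sqrt h\,(h/4)^{d-1}\leqslant\vol\,\C(e,h)\leqslant2\sqrt h\,h^{d-1}. \]
Since $\vol(K)=2^d$, we get $\Gamma(h)\approx h^{-1/2}$.

\end{document}
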